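\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CR}{\mathcal{C}_{\mathbb{R}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
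\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}

\begin{document}

\title{Universality of Risk Transfer Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how the Systemic Optimal Risk Transfer Equilibrium (SORTE) of Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis depends on the utility functions and on their weights. Utilities are defined on the real line, and we work under the assumptions that make the SORTE unique. For bounded risks the dependence is continuous. Our main result is a converse for budgets and prices. Every economy with bounded risks can be enlarged so that its budget vector approximates an arbitrary continuous function on a given compact set of normalized utility profiles. The enlargement consists of finitely many states of arbitrarily small total probability, which carry an incomplete market and possibly large offsetting positions.

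There are two consequences for B\"uhlmann's competitive equilibrium under constraints, whose existence we also prove. The first is a theorem of Sonnenschein--Mantel--Debreu type with prescribed preferences. In particular, exponential utilities always give a unique equilibrium, while every other profile admits finite markets with arbitrarily many equilibria. The second is an approximate second welfare theorem that does not use the utilities. A planner who knows the bounded risks, the constraints and two positive bounds on absolute risk aversion can choose a single enlargement in which every competitive equilibrium is close to the SORTE of the normalized utilities.
\end{abstract}

\section{Introduction}

This paper concerns the relation between two ways of sharing risk in a system of $N\geq 2$ agents: the competitive risk exchange of Borch \cite{Borch} and B\"uhlmann \cite{Buhlmann}, and the Systemic Optimal Risk Transfer Equilibrium (SORTE) of Biagini et al. \cite{SORTE}.

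In both, agents with common beliefs $P$ and utilities $u_n:\R\to\R$ hold a \textbf{risk vector} $\bX$. They exchange an \textbf{allocation} $\bY$ that sums to zero and belongs to a cone $\B$ of permitted contracts. Agent $n$ maximizes expected utility under a constraint $E_{Q^n}[Y^n]\leq a^n$. In a competitive equilibrium the \textbf{budget vector} $\ba$ is given. In a SORTE it is selected, say by a \textbf{central bank}, to maximize total utility, and it becomes a function $\ba(\bu)$ of the \textbf{profile} $\bu=(u_1,\dots,u_N)$.

The SORTE is unique, but it need not be individually rational, and the central bank must know $\bu$ to compute it. Both difficulties lead to the map $\bu\mapsto\ba(\bu)$. Its stability, and its dependence on weights attached to the utilities, are determined in \cite{SORTE} for exponential utilities and left open in general \cite[Remark 1.3]{SORTE}. We now describe our answers. They hold under Assumption \ref{A}, and the formal statements are in Section \ref{secmain}.

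\begin{enumerate}
\item \textbf{Stability and individual rationality}

The SORTE is continuous in the weights. For bounded risks it is also continuous under pointwise convergence of the utilities (Theorem \ref{thstab}). Every zero-sum budget vector is produced by some weights. Hence a competitive equilibrium with a vector of pricing measures exists for every admissible cone $\B$, and some weighted SORTE is individually rational (Theorem \ref{thex}).

\item \textbf{Universality}

Call a profile normalized if $u_n(0)=0$ and $u_n'(0)=1$ for all $n$. Take an economy with bounded risks, a compact set $\K$ of normalized profiles, and any continuous function $F$ on $\K$ with zero-sum values. We add finitely many states, of total probability less than $\eps$, so that
\[
|\ba(\bu)-F(\bu)|<\eps\qquad\text{for all }\bu\in\K .
\]
The prices of finitely many new securities can be prescribed in the same way, and the SORTE allocation on the original states does not change (Theorem \ref{thuniv}). The set $\K$ may be infinite dimensional, and one finite market serves all its elements. This is the main result.

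\item \textbf{Equilibria with prescribed preferences}

Fix one profile. We identify the closure of the set of all maps from weights to budgets that it can generate (Theorem \ref{thweights}). Besides continuity, the only restriction comes from periods of the absolute risk aversions. For exponential utilities this restriction forces uniqueness of the competitive equilibrium. Every other profile admits finite security markets with arbitrarily many equilibria. If, for instance, all agents have the utility $-e^{-x}-e^{-2x}$, then the set of equilibrium weights can approximate any nonempty compact set (Corollary \ref{corsets}).

\item \textbf{Decentralization without knowledge of the utilities}

The second welfare theorem supports an optimum by lump-sum transfers, which depend on preferences. By Item 2 the central bank can instead hand out securities whose market value approximates the required transfer for all profiles in $\K$ at once. For bounded risks, one such intervention works for all utilities with absolute risk aversion in a given interval $[\al,\ah]\subset(0,\infty)$: \emph{every} competitive equilibrium is then close to the SORTE of the normalized profile (Theorem \ref{thdec}).
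\end{enumerate}

\begin{remark}
The aggregate position on the added states has arbitrarily small expected absolute value. The individual positions may be very large, and we give no bound on their size or on the number of states. In Item 4 the agents take prices as given, and individual rationality holds relative to the modified endowments, as in the classical second welfare theorem. Constraints on trade are essential: Item 2 is false in complete markets (Section \ref{secexp}).
\end{remark}

\textbf{Review of literature:} The framework is that of \cite{SORTE}, where competitive equilibria with several pricing measures appear in an example with two clusters. Doldi and Frittelli \cite{DF} extend the SORTE to multivariate utilities. Doldi, Frittelli and Maggis \cite{DFM} characterize when an exchange can benefit all agents. Item 1 is obtained by adapting known methods. Existence follows the approach of Negishi \cite{Negishi}, see also Dana \cite{Dana}. For stability in single agent problems see Larsen \cite{Larsen} and Kardaras and \v{Z}itkovi\'c \cite{KZ}. The special role of linear risk tolerance in complete markets goes back to Wilson \cite{Wilson}.

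Sonnenschein \cite{Sonn}, Mantel \cite{Mantel} and Debreu \cite{Debreu} showed that aggregate excess demand is essentially arbitrary, and Mas-Colell \cite{MC} proved the corresponding result for equilibrium sets. Versions for incomplete markets are due to Bottazzi and Hens \cite{BH} and Chiappori and Ekeland \cite{CE}, among others. These theorems construct preferences to fit a given function of prices. Here the preferences are given, beliefs are common, and we fit a function of the welfare weights, approximately, by choosing risks and securities.

Closest in spirit to our construction are Constantinides and Duffie \cite{CD} and Krebs \cite{Krebs}. They use uninsurable risks, in the second case rare and extreme ones, to support given prices with given preferences. Theorem \ref{thuniv} prescribes prices as functions on a whole family of preferences. Elul \cite{Elul} and Cass and Citanna \cite{CC} show that new securities can move equilibrium utilities locally in arbitrary directions. Kubler et al. \cite{KCEP} recover preferences from equilibrium prices. Item 4 is related to the generalized tax schedules of Piketty \cite{Piketty} and to the large side bets of Cr\'emer and McLean \cite{CM}, but it uses only fixed endowments and competitive trade. One step of our density proof adapts an argument of Leshno et al. \cite{LLPS} for neural networks.

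\section{Notations}

Let $(\Omega,\mathcal F,P)$ be a probability space with expectation $\E$. We write $|\cdot|$ for the Euclidean norm and set
\[
H:=\Big\{\bx\in\R^N\ \Big|\ \sum_n x^n=0\Big\},\qquad
\CR:=\Big\{\bY\in (L^0(P))^N\ \Big|\ \sum_n Y^n\text{ is a.s. constant}\Big\}.
\]
The total budget is zero throughout, since any other amount can be absorbed in $\bX$ \cite[Remark 4.4]{SORTE}.

Given utilities $\bu$ and a cone $\B\subseteq\CR$, let $v_n(y):=\sup_x\{u_n(x)-xy\}$. The Orlicz heart $M^\Phi$ consists of the vectors $\bX$ with $\E[u_n(-c|X^n|)]>-\infty$ for all $c>0$ and all $n$. Its dual is the Orlicz space $L^{\Phi^*}$. Let $\mathcal Q_v$ be the set of vectors of probability measures $\bQ\ll P$ with densities in $L^{\Phi^*}$, such that $\E[v_n(dQ^n/dP)]<\infty$ for all $n$ and
\[
\sum_n E_{Q^n}[Y^n]\leq0\quad\text{for all }\bY\in\B\cap M^\Phi\text{ with }\sum_nY^n\leq 0 .
\]
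Put $\mathcal L^n:=\bigcap_{\bQ\in\mathcal Q_v}L^1(Q^n)$, $\mathcal L:=\mathcal L^1\times\dots\times\mathcal L^N$, and
\[
U_n^{Q^n}(a):=\sup\{\E[u_n(X^n+Y)]\mid Y\in\mathcal L^n,\ E_{Q^n}[Y]\leq a\}.
\]
We also write
\[
\Z:=\Big\{\bY\in\B\cap(L^1(P))^N\ \Big|\ \sum_nY^n=0\Big\},\qquad
\W_{\bu}(\bY):=\sum_n\E[u_n(X^n+Y^n)].
\]

Utilities carry the metrizable topology of locally uniform convergence. If differentiable concave functions on $\R$ converge pointwise to a differentiable function, then they and their derivatives converge locally uniformly \cite[Theorems 10.8 and 25.7]{Rock}. We use this without further mention.

\section{On two notions of Equilibrium}

\subsection{Systemic Optimal Risk Transfer Equilibrium}

\begin{assumption}\label{A}
$\,$
\begin{enumerate}
\item[(a)] \textbf{Utilities}: each $u_n:\R\to\R$ is strictly concave, strictly increasing and differentiable, with $u_n'(-\infty)=+\infty$ and $u_n'(+\infty)=0$. For every $Q\ll P$,
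\begin{equation}\label{RAE}
\text{the finiteness of }\E[v_n(c\,dQ/dP)]\text{ does not depend on }c>0 .
\end{equation}
\item[(b)] \textbf{Constraints}: $\B\subseteq\CR$ is a convex cone, closed in probability, and $\B+\R^N=\B$. It is also closed under truncation: for each $\bY\in\B$ there is $\mathbf c\in\R^N$ with $\sum_nc^n=\sum_nY^n$ such that $\bY1_{D_m}+\mathbf c1_{D_m^c}\in\B$ for all large $m$, where $D_m:=\{\max_n|Y^n|<m\}$.
\item[(c)] \textbf{Risks}: $\bX\in M^\Phi$.
\end{enumerate}
\end{assumption}

These are the hypotheses of the uniqueness theorem of \cite{SORTE}, with the strict concavity used in its proof made explicit. They are in force throughout. A \emph{profile} is a vector $\bu$ satisfying (a). An \emph{economy} is a probability space together with $\bX$ and $\B$, and it is \emph{bounded} if $\bX$ is bounded. On a finite space, \eqref{RAE} and closedness under truncation are automatic.

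\begin{definition}\label{defsorte}
A triple $(\bY,\bQ,\ba)\in\mathcal L\times\mathcal Q_v\times H$ is a \textbf{SORTE} if:

1) $Y^n$ is optimal for $U_n^{Q^n}(a^n)$, for each $n$;

2) $\ba$ maximizes $\sum_nU_n^{Q^n}(x^n)$ over all $\bx\in\R^N$ with $\sum_nx^n\leq0$;

3) $\bY\in\B$ and $\sum_nY^n=0$ a.s.
\end{definition}

\begin{theorem}[{\cite[Theorems 4.5, 4.12 and 4.17]{SORTE}}]\label{thsource}
There is a unique SORTE $(\bY,\bQ,\ba)$. For some $\lambda>0$ it satisfies
\begin{equation}\label{FOC}
u_n'(X^n+Y^n)=\lambda\frac{dQ^n}{dP},\qquad a^n=E_{Q^n}[Y^n],\qquad n=1,\dots,N.
\end{equation}
Moreover $\W_\bu(\bY)$ is finite and equals the supremum of $\W_\bu$ over the elements of $\B\cap M^\Phi$ with nonpositive sum.
\end{theorem}

We denote these objects by $\bY(\bu)$, $\bQ(\bu)$, $\ba(\bu)$ and $\lambda(\bu)$. By Lemma \ref{lemvar}, $\bY(\bu)$ is the unique maximizer of $\W_\bu$ on $\Z$. It determines the other three through \eqref{FOC}.

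\subsection{Constrained Risk Exchange Equilibrium}

\begin{definition}
A pair $(\bY,\bQ)\in\mathcal L\times\mathcal Q_v$ is a \textbf{constrained risk exchange equilibrium} with budgets $\bx\in H$, briefly an \textbf{equilibrium}, if conditions 1) and 3) of Definition \ref{defsorte} hold with $\ba=\bx$.
\end{definition}

\begin{example}
A \emph{finite market} is an economy with finitely many states, all of positive probability, and with $\B=\CR\cap\M^N$, where $\M$ is a linear space of securities containing the constants. The polarity condition in the definition of $\mathcal Q_v$ then says that $Q^1,\dots,Q^N$ assign the same price to each $m\in\M$. By the first order conditions, equilibria are the usual competitive equilibria of a one period security market. Each agent buys the best affordable element of $\M$ at common prices, and the market clears.
\end{example}

For $\gamma\in(0,\infty)^N$ write $\gamma\bu:=(\gamma_1u_1,\dots,\gamma_Nu_N)$. We label weights by the allocation they would produce in the absence of risk. For $\bz\in H$ set
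\[
\gamma_n(\bz):=\frac1{u_n'(z^n)},\qquad
u_n^{\bz}(x):=\frac{u_n(z^n+x)-u_n(z^n)}{u_n'(z^n)} .
\]
Every $\gamma$ is a multiple of $\gamma(\bz)$ for exactly one $\bz\in H$, because $c\mapsto\sum_n(u_n')^{-1}(c/\gamma_n)$ is a decreasing bijection from $(0,\infty)$ to $\R$. The profile $\bu^\bz$ is \emph{normalized}: its components have value $0$ and derivative $1$ at the origin. Both $\gamma\bu$ and $\bu^\bz$ satisfy Assumption \ref{A}. Since $\W_{\bu^\bz}(\bY)$ and $\W_{\gamma(\bz)\bu}(\bz+\bY)$ differ by a constant,
\begin{equation}\label{shift}
\bY(\gamma(\bz)\bu)=\bz+\bY(\bu^\bz),\qquad
\bb_\bu(\bz):=\ba(\gamma(\bz)\bu)=\bz+\ba(\bu^\bz).
\end{equation}
We call $\bb_\bu:H\to H$ the \emph{budget map}.

\begin{proposition}\label{propneg}
The map $\bz\mapsto(\bY(\gamma(\bz)\bu),\bQ(\gamma(\bz)\bu))$ is a bijection from $\bb_\bu^{-1}(\bx)$ onto the set of equilibria with budgets $\bx$.
\end{proposition}

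\begin{proof}
By \eqref{RAE}, weights do not change $\mathcal Q_v$ or $\mathcal L$. They do not affect conditions 1) and 3) either, so a weighted SORTE with budget vector $\bx$ is an equilibrium.

Conversely, let $(\bY,\bQ)$ be an equilibrium. The function $U_n^{Q^n}$ is concave, and it is finite by the Fenchel inequality. Its value at $x^n$ is attained, so $U_n^{Q^n}(x^n+1)>U_n^{Q^n}(x^n)$. It therefore has a supergradient $1/\gamma_n>0$ at $x^n$. This gives condition 2) for the profile $\gamma\bu$.

Finally, \eqref{FOC} shows that $\gamma_n\E[u_n'(X^n+Y^n)]$ does not depend on $n$. Thus $\bY$ determines $\gamma$ up to a multiple, and hence determines $\bz$.
\end{proof}

\subsection{Main results}\label{secmain}

\begin{theorem}[Stability]\label{thstab}
Let the profiles $\bu_k$ converge to the profile $\bu$, and suppose that
\begin{equation}\label{dom}
\sup_k\big|u_{k,n}(-c(1+|X^n|))\big|\in L^1(P)\qquad\text{for all }c>0\text{ and all }n.
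\end{equation}
Then $\bY(\bu_k)\to\bY(\bu)$ and $d\bQ(\bu_k)/dP\to d\bQ(\bu)/dP$ in $L^1(P)$. Moreover $\ba(\bu_k)\to\ba(\bu)$, $\lambda(\bu_k)\to\lambda(\bu)$, and the expected utility of each agent converges to its value at $\bu$.
\end{theorem}

Condition \eqref{dom} is automatic if $\bX$ is bounded. It is also automatic if only the weights vary and they converge in $(0,\infty)^N$.

\begin{theorem}[Existence]\label{thex}
The budget map is onto $H$. Hence for every $\bx\in H$ an equilibrium with budgets $\bx$ exists. It satisfies $\E[u_n(X^n+Y^n)]\geq\E[u_n(X^n+x^n)]$ for all $n$.
\end{theorem}

\begin{definition}
Take an economy $(\Omega,P,\bX,\B)$, a finite market with states $S$, probability $P_S$ and securities $\M$, and a number $q\in(0,1)$. On the disjoint union of $\Omega$ and $S$ put $\widetilde P:=(1-q)P+qP_S$. Let $\widetilde\bX$ agree with the given risk vector on each part, and set
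\[
\widetilde\B:=\{\bY\in\CR\mid \bY|_\Omega\in\B,\ \bY|_S\in\M^N\}.
\]
The resulting economy is an \textbf{$\eps$-extension} of the first one if $q<\eps$ and $E_{\widetilde P}\big[|\sum_n\widetilde X^n|1_S\big]<\eps$.
\end{definition}

Assumption \ref{A} passes to extensions, because $S$ is finite. An extension of a finite market is a finite market. We mark the objects of an extension by a tilde. The zero-sum allocations on $\Omega$ and on $S$ can be chosen independently, so
\begin{equation}\label{decouple}
\widetilde\bY(\bu)|_\Omega=\bY(\bu)\qquad\text{for every profile }\bu .
\end{equation}
A security $m\in\M$ is extended by zero on $\Omega$. Its \emph{price} $p(\bu;m):=E_{\widetilde Q^n(\bu)}[m]$ does not depend on $n$.

\begin{theorem}[Universality]\label{thuniv}
Consider a bounded economy, a compact set $\K$ of normalized profiles and a finite subset $\K_0\subseteq\K$. Let $F:\K\to H$ and $f_1,\dots,f_r:\K\to\R$ be continuous, and let $\eps>0$. There are an $\eps$-extension and securities $m_1,\dots,m_r\in\M$ such that
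\[
|\widetilde\ba(\bu)-F(\bu)|<\eps,\qquad |p(\bu;m_i)-f_i(\bu)|<\eps\qquad\text{for all }\bu\in\K\text{ and all }i,
\]
and $\widetilde\ba=F$ on $\K_0$.
\end{theorem}

Call $t\in\R$ a \emph{period} of $u_n$ if $u_n'(\cdot+t)/u_n'(\cdot)$ is constant. For twice differentiable $u_n$ these are the periods of the absolute risk aversion $-u_n''/u_n'$. Define the closed subgroup
\[
G_\bu:=\{\mathbf t\in H\mid t^n\text{ is a period of }u_n\text{ for every }n\}.
\]
Then $G_\bu=H$ if and only if all utilities are exponential, up to positive affine transformations. At the other extreme, $G_\bu=\{0\}$ if at least $N-1$ agents have strictly monotone absolute risk aversion.

\begin{theorem}[Dependence on weights]\label{thweights}
Fix a profile $\bu$.
\begin{enumerate}
\item[(i)] In every economy, $\Psi=\bb_\bu$ is continuous and satisfies
\begin{equation}\label{equiv}
\Psi(\bz+\mathbf t)=\Psi(\bz)+\mathbf t\qquad\text{for all }\bz\in H,\ \mathbf t\in G_\bu .
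\end{equation}
\item[(ii)] Let $\Psi:H\to H$ be continuous and satisfy \eqref{equiv}. Let $D\subset H$ be compact, $D_0\subseteq D$ finite and $\eps>0$. Every bounded economy has an $\eps$-extension with $|\widetilde\bb_\bu-\Psi|<\eps$ on $D$ and $\widetilde\bb_\bu=\Psi$ on $D_0$.
\end{enumerate}
\end{theorem}

For $0<\al\leq\ah<\infty$, we say that $\bu$ has \emph{risk aversion in} $[\al,\ah]$ if
\[
e^{-\ah h}\leq u_n'(x+h)/u_n'(x)\leq e^{-\al h}\qquad\text{for all }x\in\R,\ h>0\text{ and all }n .
\]

\begin{corollary}[Sets of equilibria]\label{corsets}
Fix a profile $\bu$ and zero budgets, and identify equilibria with points of $H$ by Proposition \ref{propneg}.
\begin{enumerate}
\item[(i)] If all utilities are exponential, every economy has exactly one equilibrium. Otherwise, for every $k$ there is a finite market with at least $k$ equilibria.
\item[(ii)] Suppose that $G_\bu=\{0\}$. Let $K\subseteq D\subset H$ be nonempty compact sets and let $\eps>0$. There is a finite market whose set of equilibria in $D$ is within Hausdorff distance $\eps$ of $K$.
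\item[(iii)] If in addition $\bu$ has risk aversion in some interval $[\al,\ah]$, then (ii) holds with $D=H$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Decentralization]\label{thdec}
Given a bounded economy, $0<\al\leq\ah<\infty$ and $\eps>0$, there is one $\eps$-extension with the following property. For every profile $\bu$ with risk aversion in $[\al,\ah]$ and every $\bx\in H$, equilibria with budgets $\bx$ exist, and each equilibrium allocation $\bY^*$ satisfies
\[
\E\big[\,\big|\bY^*|_\Omega-\bY(\gamma(\bx)\bu)\big|\,\big]<\eps .
\]
In particular, for normalized $\bu$ and zero budgets, every equilibrium allocation is within $\eps$ of the original SORTE allocation in $L^1(P)$.
\end{theorem}

Some normalization is unavoidable here, since rescaling a utility function changes the SORTE and leaves the equilibria unchanged.

\subsection{The role of constraints in the Exponential Case}\label{secexp}

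Let $u_n(x)=\tau_n(1-e^{-x/\tau_n})$ and $\B=\CR$. With $\tau:=\sum_n\tau_n$ and $\overline X:=\sum_nX^n$, equation \eqref{FOC} gives a single pricing measure $Q$, and
\[
\frac{dQ}{dP}=\frac{e^{-\overline X/\tau}}{\E[e^{-\overline X/\tau}]},\qquad
a^n=\frac{\tau_n}{\tau}E_Q[\overline X]-E_Q[X^n].
\]
On each level set of $\tau$, prices are constant and budgets are affine in $(\tau_1,\dots,\tau_N)$. Theorem \ref{thuniv} therefore fails if the extended economy is required to be complete.

\section{Proof of the main results}

\subsection{Scheme of the proof}

\begin{enumerate}
\item We first prove Theorems \ref{thstab} and \ref{thex}. The clearing condition supplies the uniform integrability.
\item We then consider an event on which the agents bear an uninsurable risk and can exchange only a sure amount. The optimal amounts, taken over all such risks, determine the normalized profile (Lemma \ref{lemsep}).
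\item We use these amounts as the sizes of uninsurable risks on a second event. The resulting marginal utilities span a dense subspace of $C(\K)$ (Proposition \ref{propdense}).
\item Securities that pay on both events carry out this substitution, provided that the second event is much less likely than the first (Proposition \ref{propmarket}).
\item Adding securities to the endowments shifts the budgets by their prices. This gives Theorem \ref{thuniv}. The remaining results follow through \eqref{shift}.
\end{enumerate}

\subsection{Stability and existence}

\begin{proof}[Proof of Theorem \ref{thstab}]
We may assume that all utilities vanish at $0$. Write $\mathbf W_k:=\bX+\bY(\bu_k)$ and $\mathbf W:=\bX+\bY(\bu)$, and let $\pi_k$ and $\pi$ be the corresponding total utilities. With $C_0:=\sup_{k,n}u'_{k,n}(0)$ we have
\begin{equation}\label{upper}
u_{k,n}(x)\leq C_0x^+,\qquad x\,u_{k,n}'(x)\leq C_0x^+ .
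\end{equation}
Also $v_{k,n}\geq0$, and $v_{k,n}(y)\to v_n(y)$ for $y>0$ because the maximizers $(u'_{k,n})^{-1}(y)$ converge.

\textbf{STEP 1 (Uniform integrability)}

For bounded $\bY\in\Z$, dominated convergence and \eqref{dom} give $\W_{\bu_k}(\bY)\to\W_\bu(\bY)$. By Lemma \ref{lemvar},
\begin{equation}\label{liminf}
\liminf_k\pi_k\geq\pi .
\end{equation}
The functions $h_{k,n}(x):=v_{k,n}(1)+x-u_{k,n}(x)$ are nonnegative. By the clearing condition,
\[
\sum_n\E[h_{k,n}(W_k^n)]=\sum_n\big(v_{k,n}(1)+\E[X^n]\big)-\pi_k .
\]
Hence both $\pi_k$ and the left side are bounded in $k$. For $L>0$ the Fenchel inequality gives $h_{k,n}(x)\geq-2Lx-v_{k,n}(1+2L)$. So $h_{k,n}(x)\geq L|x|$ for all $x$ below a threshold independent of $k$. The negative parts $(W^n_k)^-$ are therefore uniformly integrable. So are the positive parts, since $(W_k^n)^+\leq|\sum_jX^j|+\sum_j(W_k^j)^-$.

\textbf{STEP 2 (Allocations)}

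Take any subsequence along which $\mathbf W_k$ converges weakly in $L^1$, say to $\mathbf W_*=\bX+\bY_*$. The set $\Z$ is convex and closed in $L^1$, so $\bY_*\in\Z$. Let $V_m^n:=(-m)\vee W_*^n\wedge m$ and
\[
R_{k,m}^n:=u_{k,n}(V_m^n)+u_{k,n}'(V_m^n)(W_k^n-V_m^n)-u_{k,n}(W_k^n)\geq0 .
\]
By \eqref{liminf},
\[
0\leq\limsup_k\sum_n\E[R^n_{k,m}]\leq\sum_n\E\big[u_n(V_m^n)+u_n'(V_m^n)(W_*^n-V_m^n)\big]-\pi .
\]
As $m\to\infty$ the right side decreases to $\W_\bu(\bY_*)-\pi\leq0$. This limit must be zero, and so $\mathbf W_*=\mathbf W$.

Fix $m_0$ and $\delta>0$. By strict concavity of $u_n$ there is $c>0$ such that, for all large $k$ and all $m\geq m_0$,
\[
R^n_{k,m}\geq c\quad\text{on }\{|W^n|\leq m_0,\ |W^n_k-W^n|\geq\delta\}.
\]
Thus $\mathbf W_k\to\mathbf W$ in probability, and in $L^1$ by STEP 1. Every subsequence has a weakly convergent further subsequence, so the whole sequence converges. Fatou's lemma and \eqref{upper} give $\limsup_k\E[u_{k,n}(W_k^n)]\leq\E[u_n(W^n)]$ for each $n$. Together with \eqref{liminf}, this proves that each expected utility converges.

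\textbf{STEP 3 (Prices and budgets)}

The variables $Z_k^n:=u'_{k,n}(W_k^n)$ converge in probability to $Z^n:=u_n'(W^n)$. Put $\Theta^n:=1+|X^n|$. For $c>0$,
\begin{equation}\label{fen}
c\,\Theta^nZ_k^n\leq v_{k,n}(Z_k^n)-u_{k,n}(-c\Theta^n).
\end{equation}
Since $v_{k,n}(Z^n_k)=u_{k,n}(W^n_k)-Z^n_kW^n_k$ and the budgets sum to zero,
\[
\sum_n\E[v_{k,n}(Z_k^n)]=\pi_k-\sum_n\E[Z_k^nX^n]<\infty .
\]
Using \eqref{fen} with $c=2$ and \eqref{dom}, we find that this quantity is bounded by a constant $C_1$. For any event $A$ and any $c>0$ we then have
\[
\E[\Theta^nZ_k^n1_A]\leq\frac{C_1}c+\frac1c\,\E\Big[\sup_j|u_{j,n}(-c\Theta^n)|\,1_A\Big].
\]
Hence $(\Theta^nZ^n_k)_k$ is uniformly integrable, and $Z_k^n\to Z^n$ and $Z^n_kX^n\to Z^nX^n$ in $L^1$. This proves the claims on $\lambda$ and $\bQ$.

By Fatou's lemma and \eqref{upper}, $\limsup_k\E[Z^n_kW^n_k]\leq\E[Z^nW^n]$. So $\limsup_ka^n(\bu_k)\leq a^n(\bu)$ for every $n$. All budget vectors lie in $H$, and therefore they converge.
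\end{proof}

\begin{proof}[Proof of Theorem \ref{thex}]
The inequality in the statement holds because the constant $x^n$ is affordable. For surjectivity, replace $\bX$ by $\bX+\bx$. It then suffices to find weights with zero budgets. Assume that $u_n(0)=0$. For $\gamma$ in the open unit simplex write
\[
\mathbf W:=\bX+\bY(\gamma\bu),\quad \ba:=\ba(\gamma\bu),\quad d^n:=\E[u_n(W^n)-u_n(X^n)],\quad \rho:=\max_n(d^n)^- .
\]
These depend continuously on $\gamma$ by Theorem \ref{thstab}. Individual and systemic optimality give, respectively,
\begin{equation}\label{IR}
a^n\geq0\ \Longrightarrow\ d^n\geq0,\qquad\qquad\sum_n\gamma_nd^n\geq0 .
\end{equation}
Moreover $u_n'(0)\E[W^n]\geq\E[u_n(W^n)]\geq\E[u_n(X^n)]-\rho$, while $\sum_n\E[W^n]$ is fixed. So there is $C$, independent of $\gamma$, with
\begin{equation}\label{apriori}
\E[W^n]\leq C(1+\rho),\qquad d^n\leq C(1+\rho).
\end{equation}

Set $h^n:=(1-\rho)^+a^n-(d^n)^-$. For small $\delta>0$ let $\Pi$ be the Euclidean projection on $\{\gamma\mid\gamma_n\geq\delta,\ \sum_n\gamma_n=1\}$. By Brouwer's theorem, $\gamma\mapsto\Pi(\gamma-h(\gamma))$ has a fixed point. At this point
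\[
h^n=\min_jh^j\qquad\text{whenever }\gamma_n>\delta .
\]
If $\rho\geq1$, then $d^n=-\rho$ whenever $\gamma_n>\delta$. In that case \eqref{IR} and \eqref{apriori} give $(1-N\delta)\rho\leq2NC\delta\rho$, which is impossible for small $\delta$. Thus $\rho<1$, and $\E[u_n(W^n)]\leq u_n(2C)$ by Jensen's inequality.

Choose $R,c>0$, independent of $\delta$, with $\E[u_j(X^j+R)]\geq u_j(2C)+c$ for all $j$. Suppose that $\gamma_n=\delta$. Compare $\bY(\gamma\bu)$ with the sure payment of $R$ from agent $n$ to every other agent. Optimality gives
\[
(1-\delta)c\leq\delta\big(u_n(2C)-\E[u_n(X^n-(N-1)R)]\big),
\]
which is again impossible for small $\delta$. Hence all $h^n$ are equal. Some $a^n$ is nonnegative, so by \eqref{IR} the common value is nonnegative. Since $\sum_nh^n=-\sum_n(d^n)^-$, it follows that $\rho=0$ and $\ba=h=0$.
\end{proof}

\subsection{Uninsurable risks and a density theorem}

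Fix a compact set $\K$ of normalized profiles. Random variables in this subsection are defined on auxiliary probability spaces. For a bounded random vector $\xi$ put
\[
V(\bu,\xi,\by):=\sum_n\E[u_n(\xi^n+y^n)],\qquad \by\in H .
\]
By Lemma \ref{lemcell} this function has a unique maximizer $\by(\bu,\xi)$ on $H$. It is characterized by the equations
\[
\E[u_n'(\xi^n+y^n)]=\ell(\bu,\xi),\qquad n=1,\dots,N,
\]
with a common value $\ell(\bu,\xi)>0$. Both $\by$ and $\ell$ are continuous in the sense of that lemma. Normalization gives $\by(\bu,0)=0$.

\begin{definition}
An \textbf{output} is a function on $\K$ of the form
\begin{equation}\label{output}
\Lambda(\bu)=\ell\Big(\bu,\ \zeta+\sum_{j=1}^J\beta_j\,\by(\bu,\xi_j)\Big),
\end{equation}
where $J\geq0$, the $\zeta,\xi_j$ are bounded random vectors and the $\beta_j$ are bounded real random variables. The output is \textbf{simple} if all these variables take finitely many values.
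\end{definition}

We first compute the effect of a rare risk. Since $u_n$ need not be twice differentiable, we start from a smoothing risk. Let $\vartheta$ be uniform on $[0,1]$ and let $\xi_*:=(\vartheta,\dots,\vartheta)$. The function
\[
g_n(y):=\E[u_n'(\vartheta+y)]=u_n(y+1)-u_n(y)
\]
is continuously differentiable, with $g_n'<0$. Define the following continuous functions of $\bu$:
\[
\by_*:=\by(\bu,\xi_*),\quad \ell_*:=\ell(\bu,\xi_*),\quad \tau_n:=-\frac1{g_n'(y_*^n)},\quad\theta_n:=\frac{\tau_n}{\sum_j\tau_j}\in(0,1).
\]

\begin{lemma}\label{lemder}
Let $\chi$ be a bounded random vector. Let $\xi_\eta$ have the mixture law that gives weight $\eta$ to $\chi$ and $1-\eta$ to $\xi_*$. Put $r_n:=\E[u_n'(\chi^n+y_*^n)]-\ell_*$. As $\eta\downarrow0$,
\[
\frac{\ell(\bu,\xi_\eta)-\ell_*}\eta\to\sum_n\theta_nr_n,\qquad
\frac{y^1(\bu,\xi_\eta)-y_*^1}\eta\to\tau_1\Big(r_1-\sum_n\theta_nr_n\Big).
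\]
The convergence is uniform over $\bu\in\K$ and deterministic $\chi$ in a bounded set.
\end{lemma}

\begin{proof}
Write $\by_\eta:=\by(\bu,\xi_\eta)$ and $\ell_\eta:=\ell(\bu,\xi_\eta)$. By Lemma \ref{lemcell} and compactness, $\by_\eta\to\by_*$ with the stated uniformity. The first order conditions read
\[
g_n(y^n_\eta)+\eta\, r_{n,\eta}=\ell_\eta,\qquad r_{n,\eta}:=\E[u_n'(\chi^n+y_\eta^n)]-g_n(y^n_\eta).
\]
By the mean value theorem, $g_n(y_\eta^n)=\ell_*-(y_\eta^n-y_*^n)/\tau_{n,\eta}$, where $\tau_{n,\eta}$ is the value of $-1/g_n'$ at an intermediate point. Therefore
\[
y_\eta^n-y_*^n=\tau_{n,\eta}\big(\eta\, r_{n,\eta}-(\ell_\eta-\ell_*)\big).
\]
The left sides sum to zero. Also $r_{n,\eta}\to r_n$ and $\tau_{n,\eta}\to\tau_n$ with the same uniformity. Both formulas follow.
\end{proof}

\begin{lemma}\label{lemsep}
The functions $\bu\mapsto y^1(\bu,\xi)$, with $\xi$ bounded, separate the points of $\K$.
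\end{lemma}

\begin{proof}
Suppose that they all agree at $\bu$ and $\hat\bu$, and mark the quantities of $\hat\bu$ by a hat. In particular $y_*^1=\hat y_*^1$. Fix an agent $k$ and $x\in\R$. Apply Lemma \ref{lemder} with $\chi^k=x$ and $\chi^n=\vartheta$ for $n\neq k$, so that $r_n=0$ for $n\neq k$. With $\kappa_k:=\tau_1(1_{\{k=1\}}-\theta_k)\neq0$ we obtain
\[
\kappa_k\big(u_k'(x+y_*^k)-\ell_*\big)=\hat\kappa_k\big(\hat u_k'(x+\hat y_*^k)-\hat\ell_*\big).
\]
Letting $x\to+\infty$ gives $\kappa_k\ell_*=\hat\kappa_k\hat\ell_*$. Hence
\[
u_k'(x+y_*^k)/\ell_*=\hat u_k'(x+\hat y_*^k)/\hat\ell_*\qquad\text{for all }x\text{ and }k.
\]
Take $k=1$ and $x=-y_*^1$. Both profiles are normalized, so $\ell_*=\hat\ell_*$. Next take any $k$ and $x=-\hat y_*^k$. Then $u_k'(y_*^k-\hat y_*^k)=1$, so $y_*^k=\hat y_*^k$. We conclude that $u_k'=\hat u_k'$ for all $k$, and so $\bu=\hat\bu$.
\end{proof}

\begin{proposition}\label{propdense}
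The simple outputs span a dense subspace of $C(\K)$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be their closed span. Approximate the variables in \eqref{output} uniformly by finitely valued ones. Lemma \ref{lemcell} and compactness of $\K$ then show that $\mathcal S$ contains all outputs. Let $\mathcal V$ be the linear span of the functions in Lemma \ref{lemsep}.

\textbf{STEP 1}

We claim that for all $x\in\R$ and $\varphi\in\mathcal V$ the function
\begin{equation}\label{ridge}
\bu\mapsto\theta_1(\bu)\,u_1'\big(x+y_*^1(\bu)+\varphi(\bu)\big)
\end{equation}
belongs to $\mathcal S$. Write $\varphi=\sum_jb_j\,y^1(\cdot,\xi_j)$ and take $\bx\in\R^N$ with $x^1=x$. Let $A$ be an event of probability $\eta$, independent of $\vartheta$. Let $\Lambda_\eta$ be the output with $\zeta=\bx1_A+\xi_*1_{A^c}$ and $\beta_j=b_j1_A$. The function $\ell_*$ is also an output. Apply Lemma \ref{lemder} with $\chi=\bx+\sum_jb_j\by(\bu,\xi_j)$, which is deterministic and bounded on $\K$. It shows that $\ell_*+(\Lambda_\eta-\ell_*)/\eta$ converges uniformly to
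\[
\sum_n\theta_n\,u_n'\Big(x^n+y_*^n+\sum_jb_j\,y^n(\bu,\xi_j)\Big).
\]
Now let $x^2,\dots,x^N\to+\infty$. The terms with $n\geq2$ decrease to zero, uniformly on $\K$ by Dini's theorem. This proves the claim.

\textbf{STEP 2}

Let $\mu$ be a finite signed Borel measure on $\K$ that annihilates $\mathcal S$. By the Hahn--Banach and Riesz theorems it suffices to show that $\mu=0$. As in \cite{LLPS}, we mollify and differentiate with respect to an inner coefficient. For $\psi\in C_c^\infty(\R)$ set
\[
\sigma(\bu,x):=\theta_1(\bu)\int\psi(s)\,u_1'\big(x-s+y_*^1(\bu)\big)\,ds .
\]
This function and all its derivatives in $x$ are jointly continuous. Also $\sigma(\cdot,x)\to0$ uniformly as $x\to+\infty$. Fix $\varphi\in\mathcal V$. By \eqref{ridge} and Fubini's theorem,
\[
\int_\K\sigma\big(\bu,x+b\varphi(\bu)\big)\,\mu(d\bu)=0\qquad\text{for all }x,b\in\R .
\]
Differentiate $k\geq0$ times in $b$ at $b=0$. We find that the function
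\[
x\mapsto\int_\K\sigma(\bu,x)\,\varphi(\bu)^k\,\mu(d\bu)
\]
has vanishing $k$-th derivative. It is thus a polynomial that tends to zero at $+\infty$, and so it vanishes. Taking $x=0$ and letting $\psi$ run through an approximate identity gives
\[
\int_\K\varphi(\bu)^k\;\theta_1(\bu)\,u_1'(y_*^1(\bu))\,\mu(d\bu)=0 .
\]
By polarization, the powers $\varphi^k$ with $\varphi\in\mathcal V$ and $k\geq0$ span the unital algebra generated by $\mathcal V$. This algebra is dense in $C(\K)$ by Lemma \ref{lemsep} and the Stone--Weierstrass theorem. The factor $\theta_1u_1'(y_*^1)$ is continuous and strictly positive. Hence $\mu=0$.
\end{proof}

\subsection{Construction of the market}

Fix a bounded economy. By Theorem \ref{thstab}, the functions $\ba$ and $\lambda>0$ are continuous on $\K$.

\begin{proposition}\label{propmarket}
Let $\Lambda_1,\dots,\Lambda_L$ be simple outputs and let $\delta>0$. There are a $\delta$-extension and securities $m_1,\dots,m_L\in\M$ such that, on $\K$,
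\[
|\widetilde\ba-\ba|<\delta,\qquad |p(\cdot\,;m_l)-\Lambda_l/\lambda|<\delta,\quad l=1,\dots,L .
\]
\end{proposition}

\begin{proof}
\textbf{STEP 1 (States and securities)}

We may assume that all $\Lambda_l$ use the same list $\xi_1,\dots,\xi_J$. Denote their remaining data by $\zeta_l$ and $\beta_{lj}$, and put $\xi_0:=0$. Let $S$ be the disjoint union of finite probability spaces $S_0,\dots,S_J,T_1,\dots,T_L$ without null states. Here $S_j$ carries $\xi_j$, and $T_l$ carries $(\zeta_l,\beta_{l1},\dots,\beta_{lJ})$. For small $\eta>0$ keep the conditional probabilities on each block and set
\[
\widetilde P(S_j)=\eta,\quad\widetilde P(T_l)=\eta^2,\qquad
\widetilde\bX=\xi_j\text{ on }S_j,\quad\widetilde\bX=\zeta_l\text{ on }T_l .
\]
Let $\M$ consist of the functions equal to
\begin{equation}\label{span}
y_j\ \text{ on }S_j,\qquad w_l+\sum_{j=1}^J\beta_{lj}(y_j-y_0)\ \text{ on }T_l,
\end{equation}
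for some real numbers $y_0,\dots,y_J,w_1,\dots,w_L$. This linear space contains the constants and the securities $m_l:=\eta^{-2}1_{T_l}$. For small $\eta$ we have defined a $\delta$-extension.

\textbf{STEP 2 (The SORTE on $S$)}

Zero-sum allocations on $S$ are given by \eqref{span} with vectors $\by_j,\mathbf w_l\in H$. The SORTE maximizes
\[
\sum_{j=0}^JV(\bu,\xi_j,\by_j)+\eta\sum_{l=1}^LV\Big(\bu,\ \zeta_l+\sum_{j=1}^J\beta_{lj}(\by_j-\by_0),\ \mathbf w_l\Big).
\]
Normalized utilities satisfy $u_n(x)\leq x$, so the sum over $l$ never exceeds the constant $\sum_{l,n}\E[\zeta_l^n]$. Compare the maximizer with the choice $\by_j=\by(\bu,\xi_j)$, $\mathbf w_l=0$. For a constant $C$ independent of $\eta$ and of $\bu\in\K$, this gives
\[
\sum_{j=0}^J\Big(\max_{\by\in H}V(\bu,\xi_j,\by)-V(\bu,\xi_j,\by_j)\Big)\leq C\eta .
\]
For $\rho>0$, the loss in $V(\bu,\xi_j,\cdot)$ at distance $\rho$ from its maximizer has a positive lower bound over $\bu\in\K$, by strict concavity and compactness. By concavity the same bound holds at larger distances. Hence $\by_j\to\by(\bu,\xi_j)$ uniformly on $\K$ as $\eta\downarrow0$. In particular $\by_0\to0$.

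Given the $\by_j$, each $\mathbf w_l$ maximizes its own term. By Lemma \ref{lemcell}, $\mathbf w_l$ stays bounded, and the conditional expected marginal utility of every agent on $T_l$ is
\begin{equation}\label{margT}
\ell\Big(\bu,\ \zeta_l+\sum_{j=1}^J\beta_{lj}(\by_j-\by_0)\Big)\longrightarrow\Lambda_l(\bu),
\end{equation}
uniformly on $\K$.

\textbf{STEP 3 (Prices and budgets)}

By STEP 2, allocations and marginal utilities on $S$ are bounded, uniformly over $\bu\in\K$ and small $\eta$. From \eqref{FOC} and \eqref{decouple},
\[
\widetilde\lambda=\lambda+O(\eta),\qquad\widetilde\lambda\,\widetilde\ba=\lambda\,\ba+O(\eta),
\]
uniformly on $\K$. The price $p(\bu;m_l)$ is the left side of \eqref{margT} divided by $\widetilde\lambda(\bu)$. Both claims follow for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thuniv}]
Write $\K_0=\{\bu_1,\dots,\bu_s\}$. Choose continuous functions $\psi_i:\K\to[0,1]$ with $\psi_i(\bu_j)=1_{\{i=j\}}$. Consider the finite list
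\[
f_1,\dots,f_r,\qquad F^1-a^1,\dots,F^{N-1}-a^{N-1},\qquad\psi_1,\dots,\psi_s .
\]
Multiply each function by $\lambda$ and approximate the product by a linear combination of simple outputs, using Proposition \ref{propdense}. Then apply Proposition \ref{propmarket} with a sufficiently small error. For any $\delta>0$ we obtain a $\delta$-extension with $|\widetilde\ba-\ba|<\delta$, together with securities
\[
m_1,\dots,m_r,\qquad o^1,\dots,o^{N-1},\qquad k_1,\dots,k_s
\]
whose prices are within $\delta$ of the listed functions on $\K$. Put $o^N:=-\sum_{n<N}o^n$.

Let $\mathbf m\in\M^N$ have zero sum, and replace $\widetilde\bX$ by $\widetilde\bX-\mathbf m$. Both $\mathbf m$ and $-\mathbf m$ are feasible, so the set of attainable terminal positions does not change. Hence, for every profile, the optimal terminal position and the pricing measures stay the same, and the allocation increases by $\mathbf m$. The budget of agent $n$ therefore increases by exactly $p(\bu;m^n)$. The aggregate position is also unchanged, so we still have a $\delta$-extension.

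Do this first with $\mathbf m=(o^1,\dots,o^N)$. The remaining error $e:=F-\widetilde\ba$ takes values in $H$ and is $O(\delta)$ on $\K$. Here and below the constants depend only on $N$ and $s$. The matrix $(p(\bu_j;k_i))_{i,j}$ differs from the identity by less than $\delta$ in each entry. For small $\delta$ there are thus $\mathbf c_1,\dots,\mathbf c_s\in H$, of size $O(\delta)$, with
\[
\sum_i\mathbf c_i\,p(\bu_j;k_i)=e(\bu_j),\qquad j=1,\dots,s .
\]
Repeat the replacement with $\mathbf m=\sum_i\mathbf c_ik_i$. Now $\widetilde\ba=F$ on $\K_0$ and $\widetilde\ba-F=O(\delta)$ on $\K$. It remains to take $\delta$ small.
\end{proof}

\subsection{Weights, equilibria and decentralization}

\begin{proof}[Proof of Theorem \ref{thweights}]
The map $\bz\mapsto\bu^\bz$ is continuous, and $\bu^\bz=\bu^{\bz'}$ if and only if $\bz'-\bz\in G_\bu$. Part (i) follows from \eqref{shift} and Theorem \ref{thstab}.

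For (ii), let $\K:=\{\bu^\bz\mid\bz\in D\}$ and $\K_0:=\{\bu^\bz\mid\bz\in D_0\}$. By \eqref{equiv}, the formula $F(\bu^\bz):=\Psi(\bz)-\bz$ defines a function on $\K$. It is continuous, because a continuous surjection between compact metric spaces is a quotient map. Apply Theorem \ref{thuniv} and \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corsets}]
All the markets below are extensions of the economy with one state and $\bX=0$.

\textbf{(i)} For exponential utilities $\bb_\bu(\bz)=\bz+\bb_\bu(0)$, which has exactly one zero. Otherwise $G_\bu$ is a proper closed subgroup of the connected group $H$, so it has infinitely many cosets. Choose $\bz_1,\dots,\bz_k$ in distinct cosets. The profiles $\bu^{\bz_i}$ are distinct. Apply Theorem \ref{thuniv} with $\K=\K_0=\{\bu^{\bz_1},\dots,\bu^{\bz_k}\}$ and $F(\bu^{\bz_i})=-\bz_i$. By \eqref{shift}, every $\bz_i$ is an equilibrium.

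\textbf{(ii)} Assume that $\eps\leq1$, pick $\bz_0\in K$, and set
\[
\Psi(\bz):=\min\{1,\operatorname{dist}(\bz,K)\}\,(\bz-\bz_0).
\]
Then $\Psi=0$ on $K$, and $|\Psi(\bz)|\geq\eps^2$ when $\operatorname{dist}(\bz,K)\geq\eps$. Apply Theorem \ref{thweights}(ii) with error $\eps^2$, taking for $D_0$ a finite $\eps$-net in $K$. Every point of $D_0$ is an equilibrium, and every equilibrium in $D$ is within $\eps$ of $K$.

\textbf{(iii)} For the same $\Psi$, the number $C:=\sup_\bz|\Psi(\bz)-\bz|$ is finite. Let $D\supseteq K$ be a closed ball about the origin with radius at least $C+1$. The set $\K[\al,\ah]$ of Lemma \ref{lemcompact} is compact and contains every $\bu^\bz$. Define $F(\bu^\bz):=\Psi(\bz)-\bz$ for $\bz\in D$. By Tietze's theorem and a radial retraction, extend $F$ continuously to $\K[\al,\ah]$ with values in $H$ and $|F|\leq C$. Apply Theorem \ref{thuniv} on this set, with error $\eps^2$ and $\K_0=\{\bu^\bz\mid\bz\in D_0\}$. Inside $D$ we conclude as in (ii). Outside $D$ we have $|\widetilde\ba(\bu^\bz)|<C+1<|\bz|$, so there is no equilibrium.
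\end{proof}

\begin{proof}[Proof of Theorem \ref{thdec}]
Let $\K:=\K[\al,\ah]$. By Theorem \ref{thstab}, the map $(\mathbf w,\mathbf h)\mapsto\mathbf h+\bY(\mathbf w^{\mathbf h})$ is continuous from the compact set $\K\times\{\mathbf h\in H\mid|\mathbf h|\leq1\}$ into $(L^1(P))^N$. So there is $\delta\in(0,\min\{1,\eps\})$ such that
\begin{equation}\label{uc}
\E\big[\,|\mathbf h+\bY(\mathbf w^{\mathbf h})-\bY(\mathbf w)|\,\big]<\eps\qquad\text{for all }\mathbf w\in\K,\ |\mathbf h|<\delta .
\end{equation}
Theorem \ref{thuniv} with $F=0$ gives a $\delta$-extension with $|\widetilde\ba|<\delta$ on $\K$. This extension does not depend on $\bu$ or $\bx$.

Now let $\bu$ and $\bx$ be as in the statement. Equilibria exist by Theorem \ref{thex}. By Proposition \ref{propneg}, each one corresponds to some $\bz$ with $\bz+\widetilde\ba(\bu^\bz)=\bx$. As $\bu^\bz\in\K$, we have $|\bz-\bx|<\delta$. By \eqref{shift} and \eqref{decouple},
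\[
\bY^*|_\Omega-\bY(\gamma(\bx)\bu)=\bz-\bx+\bY(\bu^\bz)-\bY(\bu^\bx).
\]
Since $\bu^\bz=(\bu^\bx)^{\bz-\bx}$, the claim is \eqref{uc} with $\mathbf w=\bu^\bx$ and $\mathbf h=\bz-\bx$.
\end{proof}

\section{Unconstrained Case}

Section \ref{secexp} shows that complete markets are not universal with respect to the utilities. For suitable profiles they are still universal with respect to the weights, even when risk aversion is almost constant.

\begin{proposition}\label{propcomplete}
Let $0<\al<\ah$. There is a smooth profile $\bu$, with Lipschitz absolute risk aversions taking values in $[\al,\ah]$, that has the following property. For every continuous $\Psi:H\to H$, compact $D\subset H$, finite $D_0\subseteq D$ and $\eps>0$, there is a finite market with $\B=\CR$ such that $|\bb_\bu-\Psi|<\eps$ on $D$ and $\bb_\bu=\Psi$ on $D_0$.
\end{proposition}

\begin{proof}
Let $(\mathbf c_j)_{j\geq1}$ be a dense sequence in $[1/\ah,1/\al]^N$ and put $t_j:=2j^2$. Choose smooth functions $I_n:\R\to\R$ with $I_n(0)=0$, $I_n'\in[1/\ah,1/\al]$ and $I_n''$ bounded, such that $I_n'=c_j^n$ on $[t_j-j,t_j+j]$. Define $u_n$ by $u_n(0)=0$ and $u_n'(I_n(t))=e^{-t}$. Its absolute risk aversion at $I_n(t)$ is $1/I_n'(t)$, so it has the stated regularity.

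For $\bz\in D$ write $g_n:=\log\gamma_n(\bz)$, and let $\omega_j:=\mathbf c_j/\sum_nc_j^n$. Take the deterministic vector $\zeta_j:=(I_1(t_j),\dots,I_N(t_j))$. Then $\ell(\bu^\bz,\zeta_j)=e^{-t}$, where $t$ solves
\[
\sum_nI_n(t+g_n)=\sum_nI_n(t_j).
\]
If $j\geq2\max_n|g_n|$, the solution is $t=t_j-\omega_j\cdot g$. Thus for all large $j$,
\begin{equation}\label{cobb}
\ell(\bu^\bz,\zeta_j)=e^{-t_j}e^{\omega_j\cdot g(\bz)}\qquad\text{for all }\bz\in D .
\end{equation}

These functions span a dense subspace of $C(D)$. Indeed, let a signed measure $\mu$ annihilate them. The $\omega_j$ are dense in a set with nonempty interior in the hyperplane $\{\sum_n\omega^n=1\}$. By analyticity, $\int e^{\omega\cdot g}d\mu=0$ on the whole hyperplane. Now
\[
e^{\omega\cdot g}=e^{g_1}\exp\Big(\sum_{n\geq2}\omega^n(g_n-g_1)\Big).
\]
The last factors span a unital algebra, which separates the points of $D$ because $\bz$ is determined by the ratios of the weights. Hence $\mu=0$.

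In particular $\bz\mapsto\bu^\bz$ is injective on $D$, so $F(\bu^\bz):=\Psi(\bz)-\bz$ is continuous on $\K:=\{\bu^\bz\mid\bz\in D\}$. Repeat the proof of Theorem \ref{thuniv} for the one state economy, using only the outputs \eqref{cobb}. They have $J=0$ and deterministic data, so every block in Proposition \ref{propmarket} can be a single state. Then $\M$ contains all functions on $S$, and $\widetilde\B=\CR$.
\end{proof}

\begin{remark}
With $\Psi=0$, Proposition \ref{propcomplete} gives arbitrarily many equilibria under B\"uhlmann's original hypotheses. The uniqueness assertion included in the account of his theorem in \cite[Theorem 3.6]{SORTE} therefore does not hold. The proofs of existence and uniqueness of the SORTE in \cite{SORTE} do not use that assertion.
\end{remark}

\appendix

\section{Appendix}

\subsection{Auxiliary results}

\begin{lemma}\label{lemvar}
$\bY(\bu)$ is the unique maximizer of $\W_\bu$ on $\Z$. The bounded elements of $\Z$ give the same supremum.
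\end{lemma}

\begin{proof}
Since $(P,\dots,P)\in\mathcal Q_v$, we have $\bY(\bu)\in\Z$. Let $\bY\in\Z$. By concavity, $u_n(X^n+Y^n)^+$ is integrable. For large $m$ the truncations $\bY_m$ of Assumption \ref{A}(b) are bounded elements of $\Z$, and
\[
\E[u_n(X^n+Y^n_m)]=\E[u_n(X^n+Y^n)1_{D_m}]+\E[u_n(X^n+c^n)1_{D_m^c}]\to\E[u_n(X^n+Y^n)].
\]
Thus the supremum over $\Z$ equals the supremum over its bounded elements. By Theorem \ref{thsource}, the latter is at most $\W_\bu(\bY(\bu))$. Uniqueness follows from strict concavity.
\end{proof}

\begin{lemma}\label{lemcell}
For a profile $\bu$ and a bounded random vector $\xi$, there is exactly one pair $(\by,\ell)\in H\times(0,\infty)$ with $\E[u_n'(\xi^n+y^n)]=\ell$ for all $n$. The vector $\by$ is the unique maximizer of $V(\bu,\xi,\cdot)$ on $H$. If $\bu_k\to\bu$, and uniformly bounded vectors $\xi_k$ converge in law to $\xi$, then the corresponding pairs converge.
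\end{lemma}

\begin{proof}
The map $\phi_n(y):=\E[u_n'(\xi^n+y)]$ is a decreasing homeomorphism from $\R$ onto $(0,\infty)$. So $\ell$ is the unique zero of $\sum_n\phi_n^{-1}$, and $y^n=\phi_n^{-1}(\ell)$. The equations are the first order conditions for the strictly concave function $V(\bu,\xi,\cdot)$ on $H$. Under the stated convergence, the maps $\phi_{k,n}$ converge pointwise to $\phi_n$. By monotonicity their inverses converge locally uniformly. Hence $\ell_k\to\ell$ and $\by_k\to\by$.
\end{proof}

\begin{lemma}\label{lemcompact}
Let $\K[\al,\ah]$ be the set of normalized utility vectors with risk aversion in $[\al,\ah]$. This set is compact, and its elements satisfy Assumption \ref{A}(a) on every probability space. If $\bu$ has risk aversion in $[\al,\ah]$, then $\bu^\bz\in\K[\al,\ah]$ for all $\bz\in H$.
\end{lemma}

\begin{proof}
The functions $\log u_n'$ vanish at $0$ and have difference quotients in $[-\ah,-\al]$. Compactness follows from the Arzel\`a--Ascoli theorem, and the last claim is immediate. In Assumption \ref{A}(a), only \eqref{RAE} needs an argument. As $v_n'=-(u_n')^{-1}$, we have $|v_n'(cy)-v_n'(y)|\leq|\log c|/\al$. Also $v_n(0)=u_n(+\infty)$ is finite. Integration gives $|v_n(cy)-c\,v_n(y)|\leq C(1+y)$ with $C$ independent of $y$, which implies \eqref{RAE}.
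\end{proof}

\end{document}
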